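# On the number of indices retained by explicit exchange methods for convex semi-infinite programs with second-order cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study explicit exchange methods for convex semi-infinite programs with second-order cone constraints in $n$ variables, under Slater's condition and the usual requirements on a fixed initial index set. Hayashi, Zhang and Wu proved finite termination under strict convexity, or under uniform nondegeneracy conditions on the run. We keep their subproblems and accept any index violated by more than $\eta$, but we take least-norm optima and change the deletion rule. We then prove finite termination, without nondegeneracy, under a condition that covers all real-analytic convex constraints and both strictly convex cases. Besides the initial set, at most $2n-1$ indices are retained, or $3n-1$ if deletions must preserve the optimal value. In the worst case, at least $n$ and $2n-3$ indices, respectively, are necessary. For general smooth convex constraints, with $n\ge3$ and the Lipschitz and diameter bounds fixed, we show that the worst-case number of indices needed has exact order $\eta^{-(n-2)/2}$.

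**Key words.** semi-infinite programming, exchange method, finite termination, constraint dropping, second-order cone

**Mathematics Subject Classification:** 90C34, 90C25

## 1 Introduction

This paper is concerned with the problem

$$\text{(SOCCSIP)}\qquad \text{Minimize } f(x)\quad\text{subject to}\quad x\in\mathcal K,\quad c(x,s)\le 0\ \ \forall s\in\Omega. \tag{1.1}$$

Here $\Omega\subset\mathbb R^m$ is compact, $f$ and $c$ are continuously differentiable, and $f$ and each $c(\cdot,s)$ are convex on $\mathbb R^n$. The cone $\mathcal K\subset\mathbb R^n$ is a product of second-order cones $\mathcal K^\ell=\{(x_1,y)\in\mathbb R\times\mathbb R^{\ell-1}\mid x_1\ge\|y\|\}$.

An exchange method solves a relaxation with finitely many indices, adds a violated index, and deletes some old ones. Deletion keeps the relaxations small, but it may destroy convergence. Conditions that make it safe go back to Topkis [17] and Eaves and Zangwill [8]. The rule that keeps only indices with positive multipliers was analyzed by Hayashi and Wu [9] for linear problems over second-order cones, and by Zhang, Wu and López [18] for convex semi-infinite programs.

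For (1.1), Hayashi, Zhang and Wu [11] proved that this rule gives finite termination if $f$ or every $c(\cdot,s)$ is strictly convex [11, Theorem 4.1]. Without strict convexity, they require uniform strict complementarity, a lower bound on the entering multiplier, and an angle condition along the run [11, Theorems 4.2 and 4.3]. The journal version [10] treats the case without strict convexity for affine and quadratic constraints.

Other work on deletion assumes curvature or adds it. Okuno, Hayashi and Fukushima [12] use a strictly convex or regularized objective. Schmid and Poursanidis [15] delete indices under strict convexity of the objective. Oustry and Cerulli [13] obtain a convergence rate with bounded memory for strongly convex objectives and linear constraints. Bigi and Tomassini [2] discard inactive indices in proximal subproblems.

Our goal is to determine how many indices suffice when the subproblems defining the iterates are not regularized and the run may be degenerate. We count the indices outside a fixed initial set $\Omega_0$. The differences from [11] are as follows.

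- Strict convexity is replaced by a weaker condition on the data, Assumption B, which holds for all affine, convex quadratic and real-analytic convex constraints. Under it, $2n-1$ indices suffice for finite termination, and $3n-1$ suffice if deletions must preserve the optimum (Theorem 4.1).
- Without Assumption B, $O(\eta^{-(n-2)/2})$ indices suffice for fixed $n\ge2$ and given Lipschitz and diameter bounds (Theorem 4.2).
- Both orders are optimal in the worst case (Section 5).

These theorems concern new deletion rules. A change is unavoidable, because the rule of [11] fails on the example in Theorem 5.2. The price in Theorem 4.1 is $O(n^2)$ auxiliary problems per iteration and a large iteration bound, so we make no claim of practical efficiency.

Section 2 fixes the assumptions and notation. Section 3 describes the main algorithm, Section 4 proves the termination theorems, and Section 5 gives the lower bounds.

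## 2 Preliminaries

The following assumption is in force throughout.

**Assumption A** (i) *A finite set $\Omega_0\subset\Omega$ is given such that $f$ is level-bounded on $\{x\in\mathcal K\mid c(x,s)\le0\ (s\in\Omega_0)\}$, and the infimum of $f$ on this set exceeds $\inf_{\mathcal K}f$.* (ii) *There are $\bar x\in\mathcal K$ and $\beta>0$ with $c(\bar x,s)\le-\beta$ for all $s\in\Omega$.*

This is the setting of [11]. Part (ii) is assumed there, and the algorithm there starts from a set $\Omega_0$ satisfying (i).

For finite $E\subset\Omega$, put

$$\mathcal F(E):=\{x\in\mathcal K\mid c(x,s)\le0\ \ (s\in\Omega_0\cup E)\}.$$

Let CSOCP$(E)$ be the problem of minimizing $f$ on $\mathcal F(E)$, and let $V(E)$ be its optimal value. All its optima lie in the compact convex set

$$X:=\{x\in\mathcal F(\emptyset)\mid f(x)\le f(\bar x)\}.$$

We put $\Delta:=\max_Xf-\min_Xf$, and we fix positive numbers $R\ge\operatorname{diam}X$ and $L\ge\max_{X\times\Omega}\|\nabla_xc\|$.

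An *exchange method* with tolerance $\eta>0$ starts from $E_0=\emptyset$. At iteration $k$ it holds an optimum $x^k$ of CSOCP$(E_k)$ and receives an arbitrary $s^k\in\Omega$ with

$$c(x^k,s^k)>\eta. \tag{2.1}$$

It stops if there is no such index. Otherwise it selects

$$E_{k+1}\subset\overline E_{k+1}:=E_k\cup\{s^k\}.$$

The method *retains at most $w$ indices* if always $|E_k|\le w$. It is *conservative* if always $V(E_{k+1})=V(\overline E_{k+1})$. The algorithm of [11], started from $\Omega_0$, is a conservative exchange method.

To break ties, write $x\prec y$ if $f(x)<f(y)$, or if $f(x)=f(y)$ and $\|x\|<\|y\|$. Write $x\preceq y$ if $y\prec x$ fails, and agree that $x\prec\infty$ for every $x$. Let $x(E)$ be the least-norm optimum of CSOCP$(E)$. Then $x(E)\prec x$ for every other $x\in\mathcal F(E)$. This tie-breaking and part (c) of the next lemma are standard; see [1, 5].

**Lemma 2.1**

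(a) *The set $\{x\mid x\prec y\}$ is convex. If $x\prec y$, this set contains the segment $[x,y)$.*

(b) *If $c(x(E),s)>0$, then $c(x(E\cup\{s\}),s)=0$.*

(c) *Every finite $E$ has a subset $B$ with $|B|\le n$ and $x(B)=x(E)$. We call $B$ a basis of $E$.*

**Proof.** (a) Let $z$ be a proper convex combination of two points at which $f\le f(y)$. Either $f(z)<f(y)$, or $f=f(y)$ at all three points. In the second case, both assertions follow from the convexity of the norm.

(b) We have $x(E)\prec x^+:=x(E\cup\{s\})$. If $c(x^+,s)<0$, the points of $[x(E),x^+)$ near $x^+$ lie in $\mathcal F(E\cup\{s\})$. By (a), this contradicts the definition of $x^+$.

(c) The convex sets $S=\{x\in\mathcal F(\emptyset)\mid x\prec x(E)\}$ and $\{x\mid c(x,s)\le0\}$, $s\in E$, have no common point. By Helly's theorem [16], at most $n+1$ of them already have no common point. This subfamily includes $S$, because the other sets contain $x(E)$. Its remaining members give $B$. ∎

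A basis can be found by deleting indices one at a time as long as $x(E)$ does not change.

For finite $C,A\subset\Omega$ and $\theta>0$, let $y(C,A,\theta)$ be the least-norm optimum of the tightened problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\mathcal F(C),\quad c(x,s)\le-\theta\ \ (s\in A). \tag{2.2}$$

If $\theta\le\beta$, then $\bar x$ is feasible for (2.2), so this point exists and lies in $X$.

## 3 The explicit exchange method for SOCCSIP

The algorithm arranges the retained indices in *levels* $0,1,\dots,p$. Level $i$ consists of a *block* $A_i$, a set $O_i$ of further indices, and a *target* $z_i$. We write

$$C_i:=\bigcup_{l\le i}(A_l\cup O_l),$$

and the current index set is $C_p$. There are two variants, which differ only in Step 2.

**Algorithm 1**

**Step 0.** Choose $\eta>0$ and thresholds $\theta_{i,j}>0$ for $1\le i\le n+1$ and $1\le j\le3n$. Set $A_0:=O_0:=E_0:=\emptyset$, $z_0:=\infty$, $p:=0$ and $k:=0$.

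**Step 1.** Let $x^k:=x(E_k)$. Find $s^k$ satisfying (2.1), and stop if there is none. Put $\overline E_{k+1}:=E_k\cup\{s^k\}$.

**Step 2.** Compute $x^+:=x(\overline E_{k+1})$. In *variant I*, let $B$ be a basis of $\overline E_{k+1}$. In *variant II*, let $B:=\emptyset$.

**Step 3.** Let $i$ be the least number in $\{1,\dots,p\}$ such that $z_i\preceq x^+$ or $O_{i-1}\not\subset B$. If there is none, let $i:=p+1$. Put $D:=\overline E_{k+1}\setminus C_{i-1}$. Then discard levels $i,\dots,p$, replace $O_{i-1}$ by $O_{i-1}\cap B$, and update $C_{i-1}$.

**Step 4.** Compute $y^+:=y(C_{i-1},D,\theta_{i,|D|})$. Set $z_i:=y^+$ if $y^+\prec z_{i-1}$, and $z_i:=z_{i-1}$ otherwise. Set $A:=D$. While $|A|\ge2$ and some $s\in A$ satisfies

$$z_i\preceq y(C_{i-1},A\setminus\{s\},\theta_{i,|A|-1}),$$

remove one such $s$ from $A$.

**Step 5.** Set $A_i:=A$, $O_i:=(D\cap B)\setminus A$, $p:=i$ and $E_{k+1}:=C_i$. Increase $k$ by one and go to Step 1.

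We say that this iteration *builds level $i$*. In variant II all the sets $O_i$ are empty. In variant I the analysis remains valid for any initial set $O_0=E_0$ with at most $n$ elements; we use this only for restarts.

For the existing levels, define $G_0:=X$ and

$$H_l:=\{x\in\mathcal F(C_{l-1})\mid x\prec z_l\},\qquad G_l:=H_l\cap\mathcal F(A_l)\qquad(1\le l\le p).$$

These sets are convex by Lemma 2.1(a). They do not change until level $l$ is discarded.

The purpose of Step 4 is to make a block of $j$ indices lower the approximate dimension of these sets by at least $\max\{1,j-1\}$. Each dimension then costs at most two indices. This is related to facial reduction [3], and the count is the one familiar from Steinitz's theorem on positive spanning sets.

## 4 Convergence analysis

### 4.1 Some technical propositions

In this subsection we suppose that all thresholds are at most $\beta$. We consider iterations whose threshold subscripts lie in the range of Step 0.

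**Proposition 4.1** *After an iteration that builds level $i=p$, the following statements hold.*

(a) $x^+=x(C_{i-1}\cup D)$, $\ x^+\prec y^+$, *and* $x^+\prec z_i\preceq z_{i-1}$.

(b) $O_0\cup\dots\cup O_p\subset B\subset E_{k+1}$.

(c) $x^{k+1}\in G_p$, *and* $G_l\subset H_l\subset G_{l-1}$ *for* $1\le l\le p$.

(d) *For $1\le l\le p$ and $s\in A_l\cup O_l$, some $u\in G_{l-1}$ satisfies $c(u,s)>\eta$.*

(e) *Let $1\le l\le p$ and $j=|A_l|$. Then $\max_{s\in A_l}c(x,s)>-\theta_{l,j}$ for all $x\in H_l$. If $j\ge2$, then for each $s\in A_l$ some $w\in H_l$ satisfies $c(w,r)\le-\theta_{l,j-1}$ for all $r\in A_l\setminus\{s\}$.*

(f) *The function $f$ varies by at most $\theta_{1,|A_1|}\Delta/\beta$ on $G_1$.*

**Proof.** Statement (b) follows from the choice of $i$ and the updates of $O_{i-1}$ and $O_i$.

In variant I we have $B\subset C_{i-1}\cup D\subset\overline E_{k+1}$, and in variant II the last two sets coincide. Hence $x^+=x(C_{i-1}\cup D)$. The point $y^+$ lies in $\mathcal F(C_{i-1}\cup D)$. It differs from $x^+$, because $s^k\in D$ and $c(x^+,s^k)=0$ by Lemma 2.1(b). Thus $x^+\prec y^+$. The choice of $i$ gives $x^+\prec z_{i-1}$, and (a) follows.

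Since $x^{k+1}\in\mathcal F(C_p)$ and $x^{k+1}\preceq x^+\prec z_p$, we have $x^{k+1}\in G_p$. The inclusions in (c) follow from $z_l\preceq z_{l-1}$ and $z_1\in X$.

We prove (d) by induction on $k$. The iteration does not change $G_0,\dots,G_{i-1}$. The index $s^k$ is violated by more than $\eta$ at $x^k\in G_{i-1}$. Every other index of $D$ belonged to an old level $l\ge i$, and the old set $G_{l-1}$ is contained in $G_{i-1}$. This proves (d).

Throughout Step 4 we have $z_i\preceq y(C_{i-1},A,\theta_{i,|A|})$, which gives the first part of (e). The second part is the stopping condition of the loop.

For (f), let $x,x'\in G_1$ and $\lambda:=\theta_{1,|A_1|}/\beta$. The point $x_\lambda=(1-\lambda)x+\lambda\bar x$ lies in $\mathcal F(C_0)$ and satisfies $c(x_\lambda,s)\le-\theta_{1,|A_1|}$ for $s\in A_1$. By (e), $x'\prec z_1\preceq x_\lambda$. Therefore $f(x')\le f(x_\lambda)\le f(x)+\lambda\Delta$. ∎

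The next proposition reduces termination to a bound on the number of levels.

**Proposition 4.2** *Let $\theta_{\min}$ be the least threshold, and put $N:=(1+2LR/\theta_{\min})^n$. Then level $i$ is built at most $((n+1)N)^i$ times.*

**Proof.** Divide each lifetime of level $i-1$ into periods in which $O_{i-1}$ is constant. An iteration that shrinks $O_{i-1}$ begins a new period. Since $|O_{i-1}|\le n$, a lifetime has at most $n+1$ periods. Level $0$ has one lifetime. By induction on $i$, it is enough to show that level $i$ is built at most $N$ times in a period.

Within a period, $C_{i-1}$ and $z_{i-1}$ are fixed. Let $y^1,y^2,\dots$ be the points $y^+$ of the iterations that build level $i$. Consider the $r$-th such iteration, with $r\ge2$. The set $O_{i-1}$ does not shrink, so the old target satisfies $z_i\preceq x^+\prec z_{i-1}$. This target must therefore be $y^{r-1}$. Using Proposition 4.1(a) and induction on $r$, we obtain

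$$y^1\prec\dots\prec y^{r-1}\preceq x^+\prec y^r.$$

Let $t<r$. We claim that $c(y^t,s)\ge0$ for some $s\in D$. Otherwise $y^t\in\mathcal F(C_{i-1}\cup D)$, and $y^t\preceq x^+$ forces $y^t=x^+$. This contradicts $c(x^+,s^k)=0$.

On the other hand, $c(y^r,s)\le-\theta_{\min}$ for all $s\in D$. Hence $\|y^r-y^t\|\ge\theta_{\min}/L$. By comparison of volumes, $X$ contains at most $N$ points separated in this way. ∎

### 4.2 Finite termination with $O(n)$ indices

**Assumption B** *Let $s\in\Omega$, and let $u,v\in\mathcal K$ be distinct. If $f$ is constant and $c(\cdot,s)$ vanishes on $[u,v]$, then $c(\cdot,s)$ vanishes on the whole line through $u$ and $v$.*

If $f$ or every $c(\cdot,s)$ is strictly convex, there is no such segment, so the assumption holds. It also holds for arbitrary convex $f$ if each $c(\cdot,s)$ is real-analytic, or is faithfully convex in the sense of Rockafellar [14], that is, affine on a segment only if affine on its line.

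The last class includes all functions $h(Mx)+a^\top x+b$ with $h$ strictly convex. In particular, Assumption B covers the test problems of [11, Section 5], including the rank-deficient ones.

**Lemma 4.1** *Suppose that Assumption B holds. Let $G\subset\mathcal K$ be a nonempty convex set on which $f$ is constant and $c(\cdot,s)$ vanishes. Then $c(x+d,s)=c(x,s)$ for all $x\in\mathbb R^n$ and $d\in\operatorname{span}(G-G)$.*

**Proof.** Let $d=v-u$ with $u,v\in G$. Then $c(\cdot,s)$ vanishes on $u+\mathbb Rd$. For $t\in\mathbb R$ and $0<\lambda<1$, convexity gives

$$c\big((1-\lambda)x+\lambda(u+td/\lambda),\,s\big)\le(1-\lambda)c(x,s).$$

Letting $\lambda\downarrow0$, we get $c(x+td,s)\le c(x,s)$. Since $x$ and $t$ are arbitrary, equality holds. Taking sums of such vectors $td$ completes the proof. ∎

Call a nonempty set *$(q,\delta)$-flat* if it lies within distance $\delta$ of an affine subspace of dimension at most $q$. This entails $q\ge0$. The next lemma is the central step.

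**Lemma 4.2** *Suppose that Assumption B holds, and fix $\eta>0$. For all $\theta,\delta>0$ there is $\varepsilon=\varepsilon(\theta,\delta)>0$ with the following property. Let $H\subset P\subset X$ be convex, let $A\subset\Omega$ have $j$ elements with $1\le j\le3n$, and let $q\in\{0,\dots,n\}$. Suppose that $G:=H\cap\mathcal F(A)$ is nonempty and that*

(i) *$P$ is $(q,\varepsilon)$-flat, and $f$ varies by at most $\varepsilon$ on $G$;*

(ii) *$\max_{s\in A}c(x,s)>-\varepsilon$ for all $x\in H$;*

(iii) *for each $s\in A$, some $u\in P$ satisfies $c(u,s)>\eta$;*

(iv) *for each $s\in A$, some $w\in H$ satisfies $c(w,r)\le-\theta$ for all $r\in A\setminus\{s\}$.*

*Then $G$ is $(q',\delta)$-flat, where*

$$q':=\min\big\{q-\max\{1,j-1\},\ n-j\big\}.$$

**Proof.** Suppose that there is a sequence of counterexamples with $\varepsilon\to0$. We may assume that $q$ and $j$ are constant. By the Blaschke selection theorem [16], a uniformly bounded sequence of nonempty compact convex sets has a subsequence converging in the Hausdorff metric to such a set. We may therefore assume that the closures of $G,H,P$ converge to $G_*\subset H_*\subset P_*$.

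We may also assume that the indices converge to $s_1,\dots,s_j$, and that the points in (iii) and (iv) converge. Write $c_r:=c(\cdot,s_r)$. In the limit, $\dim P_*\le q$, the function $f$ is constant on $G_*$, each $c_r$ is nonpositive on $G_*$, and

$$\max_rc_r(x)\ge0\qquad(x\in H_*). \tag{4.1}$$

There are also $u\in P_*$ with $c_1(u)\ge\eta$, and $w_r\in H_*$ with $c_t(w_r)<0$ for $t\ne r$. It suffices to prove $\dim G_*\le q'$, because the sets $G$ eventually lie within $\delta$ of $\operatorname{aff}G_*$.

If $c_r(g)<0$ for some $g\in G_*$, a short step from $g$ towards $w_r$ makes every $c_t$ negative, contrary to (4.1). Thus every $c_r$ vanishes on $G_*$. By Lemma 4.1, every $c_r$ is invariant under translation by $W:=\operatorname{span}(G_*-G_*)$. In particular $u\notin\operatorname{aff}G_*$, and so $\dim G_*\le q-1$.

Fix $g\in G_*$. Put $v_r:=w_r$ for $r<j$, and $v_j:=\bar x$. Then

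$$c_t(v_r)<0\quad(t\ne r),\qquad c_j(v_r)<0\quad(1\le r\le j). \tag{4.2}$$

We claim that $v_1-g,\dots,v_j-g$ are linearly independent modulo $W$. Otherwise $\sum_r\alpha_r(v_r-g)\in W$, where we can arrange that $\sum_r|\alpha_r|=1$ and $\alpha_j\le0$. Define

$$\alpha_r^\pm:=\max\{\pm\alpha_r,0\},\qquad g^\pm:=g+\sum_r\alpha_r^\pm(v_r-g).$$

Both points are convex combinations of $g$ and the $v_r$, and $g^+\in H_*$ because $\alpha_j^+=0$. Since $g^+-g^-\in W$, we have $c_t(g^+)=c_t(g^-)$ for all $t$.

If $\alpha^+=0$ or $\alpha^-=0$, one of the two points is $g$, while $c_j$ is negative at the other by (4.2). This is impossible. Hence both vectors are nonzero. For each $t$, one of $\alpha_t^+$ and $\alpha_t^-$ vanishes, so (4.2) and convexity give $c_t(g^+)=c_t(g^-)<0$. This contradicts (4.1), and the claim follows.

The claim yields $\dim G_*\le n-j$. Since $v_1,\dots,v_{j-1}\in P_*$, it also yields $\dim G_*\le q-(j-1)$. ∎

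We can now prove the main theorem.

**Theorem 4.1** *Suppose that Assumptions A and B hold, and let $\eta>0$. There are positive rational thresholds, depending only on the problem data and $\eta$, such that the following statements hold for every choice of the indices $s^k$.*

(a) *Both variants of Algorithm 1 stop after adding at most $2((n+1)N)^n$ indices, where $N$ is as in Proposition 4.2.*

(b) *Variant I is conservative and retains at most $3n-1$ indices.*

(c) *Variant II retains at most $2n-1$ indices.*

**Proof.** Put $\kappa:=\beta/(\beta+\Delta)$ and $\delta_{n+1}:=1$. We choose the thresholds for $i=n+1,n,\dots,1$ in this order. Set $\theta_{i,0}:=1$. For $j=1,\dots,3n$, put $\varepsilon_{i,j}:=\varepsilon(\theta_{i,j-1},\delta_i)$ and choose a rational number

$$0<\theta_{i,j}\le\min\{\beta,\ \kappa\varepsilon_{i,j},\ \kappa\delta_i\}.$$

Then put $\delta_{i-1}:=\min\{\delta_i,\varepsilon_{i,1},\dots,\varepsilon_{i,3n}\}$.

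We show by induction on $k$ that

$$p\le n,\qquad |A_1|+\dots+|A_p|\le2n-1. \tag{4.3}$$

If (4.3) holds before an iteration, then $i\le n+1$, and $|D|\le3n$ by Proposition 4.1(b). The iteration is therefore well defined. Consider the levels after it, and write $j_l:=|A_l|$.

By Proposition 4.1(f), $f$ varies by at most $\min\{\varepsilon_{1,j_1},\delta_1\}$ on $G_1$. For $l\ge2$ we have $G_l\subset G_1$ and $\delta_1\le\delta_{l-1}\le\varepsilon_{l,j_l}$. Thus $f$ varies by at most $\varepsilon_{l,j_l}$ on $G_l$, for every $l\ge1$.

The set $G_0$ is $(q_0,\delta_0)$-flat with $q_0=n$. Suppose that $G_{l-1}$ is $(q_{l-1},\delta_{l-1})$-flat. By Proposition 4.1(c)–(e), Lemma 4.2 applies with

$$P=G_{l-1},\quad H=H_l,\quad A=A_l,\quad \theta=\theta_{l,j_l-1},\quad\delta=\delta_l.$$

Condition (iv) is automatic when $j_l=1$. Hence $G_l$ is $(q_l,\delta_l)$-flat, where

$$0\le q_l=\min\big\{q_{l-1}-\max\{1,j_l-1\},\ n-j_l\big\}.$$

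The numbers $q_l$ decrease strictly, so $p\le n$. Moreover $j_l\le2(q_{l-1}-q_l)$, and therefore

$$\sum_{l=1}^pj_l\le j_1+2q_1\le j_1+2(n-j_1)\le2n-1.$$

This proves (4.3).

Statements (b) and (c) follow from (4.3) and Proposition 4.1(b). Every iteration that adds an index builds one of the levels $1,\dots,n$. Summing the bounds of Proposition 4.2 gives (a). ∎

The thresholds come from a compactness argument, but they need not be known.

**Corollary 4.1** *There is an exchange method, with no parameter other than $\eta$, that retains at most $2n-1$ indices and terminates finitely on every problem satisfying Assumptions A and B. The same holds for a conservative method retaining at most $3n-1$ indices.*

**Proof.** List the arrays of positive rational thresholds so that each occurs infinitely often. In trial $r$, run the relevant variant with the $r$-th array. End the trial at its $r$-th iteration, or earlier if Step 4 is undefined or Step 5 would exceed the stated bound. In that iteration put $E_{k+1}:=B$, and start the next trial with $O_0:=B$ and $p:=0$.

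The bound on $|E_k|$ always holds, and variant I remains conservative. An array given by Theorem 4.1 occurs in a trial whose number exceeds its iteration bound. The method stops in that trial at the latest. ∎

### 4.3 Finite termination for general convex constraints

We now drop Assumption B. Let $n\ge2$, and suppose that $L$ and $R$ are known. Since $\bar x\in X$, we have $c\le LR$ on $X\times\Omega$. We may thus assume $\tau:=\eta/(LR)<1$, as otherwise $x^0$ is accepted at once.

The rule below keeps nearest neighbours of a net on a sphere. This device is due to Dudley [7] and Bronshteyn and Ivanov [4], and it is used for core-sets in [6]. Clearing old constraints after a definite increase of the objective is also classical; compare [8]. Between two clearings the iterates lie near one hyperplane, which leads to the exponent $(n-2)/2$.

Put

$$\delta:=\frac{R\tau^2}{16\sqrt n},\qquad\rho:=\sqrt{\tau/8}.$$

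For each facet $\Phi$ of $[-1,1]^n$, take the sphere in $\operatorname{aff}\Phi$ of radius $2\sqrt n$ about the centre of $\Phi$. It has a $\rho$-net $Z_\Phi$ with $O(\rho^{-(n-2)})$ points, where the constant depends only on $n$. To each pair $(\Phi,z)$ with $z\in Z_\Phi$ we attach a *register*, which can hold one vector and one index.

**Algorithm 2**

**Step 0.** Set $E_0:=\emptyset$, $x^0:=x(\emptyset)$ and $k:=0$.

**Step 1.** Begin a *round*. Empty all registers, and set $a:=x^k$, $B^\circ:=E_k$ and $g:=\nabla f(a)$. Let the columns of $U$ be an orthonormal basis of $g^\perp$.

**Step 2.** Find $s^k$ satisfying (2.1), and stop if there is none. Define

$$\ell_k(x):=c(x^k,s^k)+\nabla_xc(x^k,s^k)^\top(x-x^k),$$

$$w_k:=\big(RU^\top\nabla_xc(x^k,s^k),\ \ell_k(a)\big)\in\mathbb R^n,\qquad\hat w_k:=w_k/\|w_k\|_\infty.$$

Choose a facet $\Phi$ containing $\hat w_k$. Store $(\hat w_k,s^k)$ in each register $(\Phi,z)$ that is empty or whose vector is farther from $z$ than $\hat w_k$ is.

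**Step 3.** Compute $x^{k+1}:=x(\overline E_{k+1})$ and a basis $B$ of $\overline E_{k+1}$. If $f(x^{k+1})>f(a)+\delta\|g\|$, set $E_{k+1}:=B$, increase $k$, and go to Step 1. Otherwise let $E_{k+1}$ consist of $B\cup B^\circ$ and the indices in the registers, increase $k$, and go to Step 2.

By Assumption A(i), no point of $X$ minimizes $f$ on $\mathbb R^n$. Hence $\gamma:=\min_X\|\nabla f\|>0$, and Step 1 is well defined. The proof below shows that $w_k\ne0$.

**Theorem 4.2** *Suppose that Assumption A holds, $n\ge2$ and $0<\eta<LR$. Algorithm 2 is conservative and terminates finitely for every choice of the indices $s^k$. It retains at most $M_n(LR/\eta)^{(n-2)/2}$ indices, where $M_n$ depends only on $n$.*

**Proof.** The algorithm keeps the current basis, one earlier basis, and at most one index per register. It is therefore conservative and obeys the stated bound. There are at most $1+\Delta/(\gamma\delta)$ rounds, so it remains to bound the length of a round.

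Every iterate $x$ of a round lies in $\mathcal F(B^\circ)$, where $a$ minimizes $f$. Thus

$$0\le g^\top(x-a)\le f(x)-f(a)\le\delta\|g\|.$$

Put $\xi(x):=(U^\top(x-a)/R,\,1)$. For every iteration $j$ of the round, it follows that

$$\|\xi(x)\|\le\sqrt2,\qquad|\ell_j(x)-w_j^\top\xi(x)|\le L\delta\le\eta/16. \tag{4.4}$$

We have $-LR\le\ell_j(a)\le c(a,s^j)\le LR$ and $\ell_j(x^j)>\eta$. Together with (4.4), this gives

$$\frac{\eta}{2\sqrt n}\le\|w_j\|_\infty\le LR. \tag{4.5}$$

Let $j<k$ belong to the round. Let $\Phi$ be the facet chosen for $\hat w_j$, and put $\xi:=\xi(x^k)$. Write the component of $\xi$ parallel to $\Phi$ as $\mu u$, where $u$ is a unit vector parallel to $\Phi$ and $0\le\mu\le\sqrt2$.

The ray $\hat w_j+tu$, $t\ge0$, meets the sphere at some $t\ge\sqrt n$. Choose $z\in Z_\Phi$ within $\rho$ of that point. Then $\alpha:=u^\top(z-\hat w_j)\ge1/2$, and

$$\|z-\hat w_j\|\le\sqrt{\alpha^2+\rho^2}\le\alpha+\rho^2.$$

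Let $(\hat w_i,s^i)$ be the content of register $(\Phi,z)$ at the start of iteration $k$. Since $\|z-\hat w_i\|\le\|z-\hat w_j\|$, we have

$$u^\top\hat w_i\ge u^\top z-\alpha-\rho^2=u^\top\hat w_j-\rho^2.$$

Both vectors lie in $\Phi$, so $\hat w_j^\top\xi\le\hat w_i^\top\xi+\sqrt2\rho^2$.

Now $s^i\in E_k$, and hence $\ell_i(x^k)\le c(x^k,s^i)\le0$. By (4.4) and (4.5), $\hat w_i^\top\xi\le2\sqrt nL\delta/\eta=\tau/8$. Consequently

$$\ell_j(x^k)\le LR\,\frac{(1+\sqrt2)\tau}{8}+\frac\eta{16}<\frac\eta2.$$

Since $\ell_j(x^j)>\eta$, we obtain $\|x^k-x^j\|>\eta/(2L)$. A round therefore has at most $(1+4/\tau)^n$ iterates. ∎

### 4.4 Approximation property of the output

The argument of [11, Theorem 4.4] does not depend on the deletion rule. We include it for completeness.

**Proposition 4.3** *Let $x_\eta$ be the output of an exchange method with tolerance $\eta$, and let $\mathcal S$ be the solution set of (1.1). Then $\operatorname{dist}(x_\eta,\mathcal S)\to0$ as $\eta\to0$.*

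**Proof.** The point $x_\eta$ solves a relaxation of (1.1). Hence it lies in the compact set $X$, and $f(x_\eta)$ does not exceed the optimal value of (1.1). Also $c(x_\eta,s)\le\eta$ for all $s\in\Omega$. Every accumulation point as $\eta\to0$ is thus feasible and optimal. ∎

## 5 Lower bounds

For $n\ge2$, no method can always manage with $n-1$ indices. Minimize $\sum_ix_i$ over $\mathbb R^n_+$ subject to $1-x_i\le0$ for $1\le i\le n$, and let $\Omega_0$ consist of the additional constraint $1/2-\sum_ix_i\le0$. Every optimum of a relaxation that omits one of the $n$ constraints has a violation of at least $1/2$. Thus Theorem 4.1(c) is optimal within a factor of two.

Conservative methods need about twice as many indices as this example requires.

**Theorem 5.1** *Let $n\ge3$ and $0<\eta\le1$. There is a problem with linear $f$ and convex quadratic $c(\cdot,s)$, satisfying Assumptions A and B, on which every conservative exchange method retaining at most $2n-4$ indices fails to terminate for some choice of the $s^k$.*

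**Proof.** Let $\mathcal K=\mathcal K^n$, $x=(x_1,y)$ and $f(x)=x_1$. Put $\xi:=x_1-4n$ and $Q:=[-3,3]^{n-1}$. An index is an affine function $a$, identified with its coefficient vector, and

$$c(x,a):=a(x)(a(x)-2).$$

Its constraint is $0\le a(x)\le2$. We use *floors*

$$\ell_r(y):=-t_r(4+\sigma_ry_{j_r}),\qquad t_r:=8^{-r}/100,$$

where $(j_0,\sigma_0)=(1,1)$. The later coordinates $j_r$ and signs $\sigma_r$ are chosen during the run. On $Q$, the floor $\ell_r$ has range $[-7t_r,-t_r]$. These intervals are disjoint and increase with $r$.

Let $\Omega_0$ consist of $\xi-\ell_0(y)$ and the functions $1+y_i/3$. The latter impose $y\in Q$. The rest of $\Omega$ consists of $2n-2$ *slots* $(i,\sigma)$, with $\sigma=\pm1$. Slot $(i,\sigma)$ contains all functions

$$\xi/2+\sigma y_i+e(y),\qquad e\text{ affine},\quad|e|\le1/100\text{ on }Q.$$

The set $\Omega$ is compact, and Assumption A holds with the Slater point $\xi=1$, $y=0$.

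Call $E$ *admissible* if it consists of at most one function from each slot, and any two of its functions in opposite slots $(i,\pm1)$ sum to $\xi-\ell_r$ for some $r$. The *rank* of $E$ is the largest such $r$, or $0$ if there is none. If $E$ has rank $r$, then $\xi\ge\ell_r(y)$ on $\mathcal F(E)$.

We construct feasible points with $\xi=\ell_r(y)$ by imposing one equation for each coordinate $i$:

- If both slots are filled, require one of the two functions to equal $0$.
- If one slot is filled, prescribe the value $0$ or $2$ for its function.
- If neither is filled, prescribe any value in $[-3,3]$ for $y_i$.

These equations have the form $y=\varphi(y)$ with a continuous map $\varphi:Q\to Q$, so they have a solution by Brouwer's theorem. The resulting point lies in $\mathcal K^n$. It is feasible because $0\le\ell_r-\ell_{r'}\le2$ on $Q$ for $r'\le r$. Hence $V(E)-4n\in[-7t_r,-t_r]$. In particular, a conservative deletion preserves the rank.

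We maintain the invariant that $E_k$ is admissible and that slot $(j_r,-\sigma_r)$ is empty, where $r$ is its rank. This holds for $E_0$. Write $(j,\sigma)=(j_r,\sigma_r)$. If $y'$ comes from the construction above, every optimum satisfies $\ell_r(y)\le\xi\le\ell_r(y')$, and so $\sigma y_j\ge\sigma y'_j$.

Suppose that slot $(j,\sigma)$ is empty. Then $\sigma y_j=3$ at $x^k$. We supply $s^k:=\xi/2+\sigma y_j$. Its value at $x^k$ exceeds $2.9$, so (2.1) holds.

Suppose instead that the slot contains $a$. Prescribing the value $2$ for $a$ shows that $\sigma y_j\ge1.9$ at $x^k$. We supply

$$s^k:=\xi-\ell_{r+1}(y)-a.$$

This function belongs to slot $(j,-\sigma)$, since its term $e$ is a signed sum of distinct floors and $\sum_{r\ge1}7t_r=1/100$. Its value at $x^k$ is below $-1$, so (2.1) holds. The set $\overline E_{k+1}$ fills at most $2n-3$ slots, and we choose $(j_{r+1},-\sigma_{r+1})$ to be an empty one.

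In both cases $\overline E_{k+1}$ satisfies the invariant, and hence so does $E_{k+1}$. The method never stops. ∎

Finally, we show that Assumption B cannot be omitted from Theorem 4.1, and that the exponent in Theorem 4.2 is optimal.

**Theorem 5.2** *For each $n\ge3$ there is $m_n>0$ with the following property. For every $\eta\in(0,1/2]$ there is a problem with linear $f$ and $C^\infty$ function $c$, satisfying Assumption A with $L=4$ and $R=6$, on which every exchange method retaining at most $m_n\eta^{-(n-2)/2}-3$ indices fails to terminate for some choice of the $s^k$. Every CSOCP$(E_k)$ in this run has a unique optimum.*

**Proof.** Let $S$ be a maximal set of unit vectors in $\mathbb R^{n-1}$ with mutual distances at least $2\sqrt\eta$. Comparing surface areas gives $|S|\ge m_n\eta^{-(n-2)/2}$. Distinct $u,v\in S$ satisfy $u^\top v\le h:=1-2\eta$.

Choose a convex $C^\infty$ function $\psi$ that vanishes on $(-\infty,0]$ and satisfies $0\le\psi'\le1$ and $\psi(2\eta)>\eta$. Let $\mathcal K=\mathcal K^n$, $x=(x_1,y)$, $f(x)=x_1$ and $\Omega=S\times S\times[0,1/6]$. Define

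$$c(x,(u,v,t)):=2-x_1+\psi(u^\top y-h)+t(\|y-v\|^2-5).$$

Take $\Omega_0=\{(u_0,v_0,1/6)\}$ with $u_0\ne v_0$. Assumption A holds with $\bar x=(3,0)$. Since $\|y\|\le x_1\le3$ on $X$, we may take $L=4$ and $R=6$.

The index $s^k$ will have third component $6^{-k-2}$. We maintain the following invariant in $\Omega_0\cup E_k$: the second component of each index differs from its own first component and from the first components of all older indices.

Let $(u,v,t)$ be the newest index in $\Omega_0\cup E_k$. Its constraint implies

$$x_1\ge2-5t+t\|y-v\|^2.$$

The point $(2-5t,v)$ lies in $\mathcal K^n$ and satisfies the constraint of this index with equality. Every older index $(u',v',t')$ has $u'\ne v$ and $t'\ge6t$, so its constraint value at this point is at most $5t-t'<0$. Hence $x^k=(2-5t,v)$ is the unique optimum.

Since $|E_k|\le|S|-3$, there is $v^+\in S$ different from $v$ and from all first components in $\Omega_0\cup E_k$. We supply $s^k:=(v,v^+,t^+)$ with $t^+:=6^{-k-2}$. Then

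$$c(x^k,s^k)\ge5t+\psi(2\eta)-5t^+>\eta.$$

The invariant holds for $\overline E_{k+1}$ and for each of its subsets. The method therefore never stops. ∎

In this example only the newest constraint is active, so the algorithm of [11] retains one index outside $\Omega_0$. It thus fails to terminate on this run whenever $|S|\ge4$.

**Remark** Under Assumption B and for $n\ge3$, the least number of indices that always suffices lies between $n$ and $2n-1$. For conservative methods it lies between $2n-3$ and $3n-1$. The exact values are not determined here.
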